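# Line search filter inexact secant methods converge superlinearly without second order corrections when the backtracking factor exceeds a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search filter methods for equality constrained optimization use second order correction steps to avoid the Maratos effect. We show that these steps can be deleted without changing the filter or the acceptance tests. We assume that the iterates converge to a regular minimizer satisfying second order sufficiency, and that conditions of Dennis–Moré type hold. We also assume either that restoration is called finitely often, or that it is of Gauss–Newton type and the filter margins are small. Let $\varsigma$ be the backtracking factor and $\gamma_h$ the feasibility margin. If $\varsigma>1/(2-\gamma_h)$, the uncorrected method is multi-step Q-superlinearly convergent. If, moreover, the directions are asymptotically accurate SQP directions and the first trial step is shortened by an explicit vanishing amount, then backtracking eventually stops and the convergence is one-step Q-superlinear. For every $\varsigma\le 1/(2-\gamma_h)$, including the customary value $1/2$, both versions can converge only linearly.

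**Keywords:** constrained optimization; filter method; inexact secant method; Maratos effect; superlinear convergence.

**AMS Classification:** 49M37, 90C30, 65K05.

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$, and $m<n$.

The filter technique of Fletcher and Leyffer [5] accepts a trial point when it improves either $f$ or the constraint violation $h=\|c\|$. Wächter and Biegler [11, 12] developed its line search form. Wang, Cai and Zhu [13] combined that form with the secant methods of Fontecilla [7] and with inexact steps in the spirit of Byrd, Curtis and Nocedal [3]. Their main local result [13, Theorem 4.1] asserts superlinear convergence under a Dennis–Moré condition, provided that restoration is not called near feasibility.

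Arbitrarily close to a solution, a full step can increase both $f$ and $h$ [6]. This is the Maratos effect, and the superlinear convergence results for filter SQP methods that we know of all use a device against it:

- The methods in [12, 13] compute a second order correction.
- Ulbrich [10] replaces $f$ in the filter by the Lagrangian.
- Shen, Leyffer and Fletcher [9] and Gould, Loh and Robinson [8] make the filter nonmonotone.

For merit functions, Berahas, Bollapragada and Shi [1] add second order information to the acceptance test.

The rejection of a full step does not show that rejections persist. A step of size $\alpha$ multiplies the linearized constraint violation by $1-\alpha$, but it multiplies the squared error by $(1-\alpha)^2$. Damped steps therefore tend to leave the region $h(x)=O(\|x-x^*\|^2)$ in which the Maratos effect occurs. We show that the exceptions form a one-dimensional limiting dynamical system, and that they disappear exactly when

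$$\varsigma>\frac1{2-\gamma_h}. \tag{1.2}$$

Under Assumptions L of Section 4, we obtain the following results for the method of [13] with its correction steps deleted.

1. If (1.2) holds, then $\|x_{k+2N}-x^*\|=o(\|x_k-x^*\|)$ for some integer $N$ (Theorem 4.1). The proof gives no explicit value of $N$.
2. Suppose in addition that the directions satisfy the accuracy condition (4.10) and that the first trial step is shortened by the rule (2.7). Then the first trial is eventually always accepted, and the convergence is one-step Q-superlinear (Theorem 4.2). With Lipschitz second derivatives and Newton-accurate directions, the Q-order is at least two.
3. If (1.2) fails, both conclusions fail on a polynomial problem in two variables (Theorem 5.1).

The second result gives the superlinear convergence of [12, 13] with the monotone $(h,f)$ filter, no correction step, and ultimately one evaluation of $(f,c)$ per iteration. To our knowledge it is the first result of this kind. We also weaken the requirement $s_f>2s_h$ of [12, 13] on the switching exponents to $s_f>s_h$. The experiments in [13] use $\gamma_h=0.01$ and $\varsigma=0.5$, which just violates (1.2), whereas $\varsigma=0.51$ satisfies it.

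Section 2 states the algorithm. Section 3 verifies that global convergence is retained. The local results are proved in Section 4, and Section 5 shows that (1.2) is sharp.

## 2 Algorithm

Norms are Euclidean. We write $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$ and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$. The columns of $Z_k$ form an orthonormal basis of the null space of $A_k^T$. The letter $C$ denotes positive constants independent of $k$.

Given a symmetric matrix $W_k$, we allow any direction $d_k$ such that

$$Z_k^T(g_k+W_kd_k)=r_k,\qquad \|r_k\|\le\xi_k\|d_k\|+Mh_k,\qquad \|c_k+A_k^Td_k\|\le\eta_kh_k, \tag{2.1}$$

where $M\ge0$, $\xi_k\ge0$ and $0\le\eta_k\le t<1$.

The acceptance tests are those of [11, 13]. For a trial point $x=x_k+\alpha d_k$, the sufficient reduction, switching and Armijo conditions are, respectively,

$$h(x)\le(1-\gamma_h)h_k\quad\text{or}\quad f(x)\le f_k-\gamma_fh_k, \tag{2.2}$$

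$$g_k^Td_k<0\quad\text{and}\quad\alpha(-g_k^Td_k)^{s_f}>\tau h_k^{s_h}, \tag{2.3}$$

$$f(x)\le f_k+\beta\alpha g_k^Td_k. \tag{2.4}$$

The trial point is *acceptable* if $(h(x),f(x))$ lies outside the filter $\mathcal F_k$ and it satisfies (2.4) when (2.3) holds, or (2.2) when (2.3) fails. To *augment* the filter is to set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$, where

$$\mathcal G_k=\{(h,f):h\ge(1-\gamma_h)h_k,\ f\ge f_k-\gamma_fh_k\}. \tag{2.5}$$

The smallest step size allowed is

$$\alpha_k^{\min}=\gamma_\alpha\cdot\begin{cases}\min\Big\{\gamma_h,\dfrac{\gamma_fh_k}{-g_k^Td_k},\dfrac{\tau h_k^{s_h}}{(-g_k^Td_k)^{s_f}}\Big\}&\text{if }g_k^Td_k<0,\\ \gamma_h&\text{otherwise.}\end{cases} \tag{2.6}$$

The first trial step size is $1-\theta_k$. We call an iteration *full* if it accepts its first trial. We consider two rules.

**Rule U (unit step).** Set $\theta_k=0$.

**Rule S (shortened step).** If iteration $k-1$ was full and $\mu_k:=\|d_k\|/\|d_{k-1}\|<1$, set

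$$\theta_k=\mu_k^2\ln(1/\mu_k). \tag{2.7}$$

Otherwise, and for $k=0$, set $\theta_k=0$.

Formula (2.7) gives $\theta_k\le\min\{1/5,\mu_k/2\}$. It resembles the forcing terms of Eisenstat and Walker [4]. Here it serves to keep the constraint violation from becoming too small.

**Algorithm B**

1. Choose $x_0$, one of the two rules, and constants $\beta\in(0,\frac12)$, $\gamma_h,\gamma_f,\varsigma\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\tau>0$, $s_f>s_h>1$ and $h_{\max}>h_0$. Set $\mathcal F_0=\{(h,f):h\ge h_{\max}\}$ and $k=0$.
2. Stop if $x_k$ is a KKT point.
3. Compute $d_k$ satisfying (2.1). If the system is too ill-conditioned, go to Step 6.
4. Try $\alpha=(1-\theta_k)\varsigma^l$ for $l=0,1,\dots$. If $\alpha<\alpha_k^{\min}$, go to Step 6. Otherwise, if $x_k+\alpha d_k$ is acceptable, set $\alpha_k=\alpha$ and go to Step 5.
5. Set $x_{k+1}=x_k+\alpha_kd_k$. Augment the filter if (2.3) fails for $\alpha_k$, and leave it unchanged otherwise. Go to Step 7.
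6. Restoration. Find $x_{k+1}$ satisfying (2.2), $h_{k+1}<h_k$ and $(h_{k+1},f_{k+1})\notin\mathcal F_k$. Augment the filter.
7. Choose $W_{k+1}$, for instance by a secant update. Increase $k$ by one and go to Step 2.

**Remark 1.** When the matrices in their formulas are bounded, the inexact secant directions of [13] have the form

$$d_k=-Z_k(Z_k^TW_kZ_k)^{-1}Z_k^Tg_k+O(h_k).$$

The last term contains the vertical step and the effect of the residual. With the horizontal step projected, as Algorithm A of [13] prescribes, they satisfy (2.1) with $\xi_k=\eta_k=0$. Thus Rule U covers that algorithm with its correction Steps 7 and 8 removed. The SQP directions of [11, 12] satisfy (2.1) with $r_k=0$ and $\eta_k=0$.

**Remark 2.** If the filter is augmented in iteration $l$, the acceptance rules give

$$h_k\le(1-\gamma_h)h_l\quad\text{or}\quad f_k\le f_l-\gamma_fh_l\qquad\text{for all }k>l. \tag{2.8}$$

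Hence a point with $h(x)<h_k$ and $f(x)<f_k$ lies outside $\mathcal F_k$. Note also that, by (2.1), $d_k=0$ only at a KKT point.

## 3 Global convergence

The argument of this section is that of Wächter and Biegler [11]. We give it in order to cover (2.1) and Rule S. The criticality measure is $\chi_k=\|Z_k^Tg_k\|$.

**Assumptions G.**

- G1. The algorithm generates an infinite sequence. The iterates and the points $x_k+d_k$ lie in a convex set on which $f$, $c$ and their first and second derivatives are bounded.
- G2. There is $M_h>0$ such that Step 3 does not call restoration when $h_k\le M_h$.
- G3. The matrices $W_k$ are bounded. There is $\kappa_W>0$ such that $u^TW_ku\ge\kappa_W\|u\|^2$ whenever $A_k^Tu=0$, and $\xi_k\le\kappa_W/2$.
- G4. Over the iterations in which $d_k$ is computed, the smallest singular value of $A_k$ is bounded away from zero.

**Lemma 3.1.** Under Assumptions G, the directions are bounded, and

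$$g_k^Td_k\le-\tfrac12\kappa_W\|d_k\|^2+Ch_k,\qquad\chi_k\le C(\|d_k\|+h_k). \tag{3.1}$$

Moreover, $\inf\{h:(h,f)\in\mathcal F_k\}>0$ for each $k$.

*Proof.* Write $d_k=u+v$ with $u=Z_kZ_k^Td_k$. By (2.1) and G4, $\|v\|\le Ch_k$. By (2.1) and G3,

$$g_k^Tu=u^TZ_kr_k-u^TW_kd_k\le-\tfrac12\kappa_W\|u\|^2+Ch_k\|u\|.$$

So $u$ is bounded, and the first inequality in (3.1) follows. The second is immediate from (2.1).

If $h_k=0$, then $g_k^Td_k<0$, condition (2.3) holds for all $\alpha>0$, and $\alpha_k^{\min}=0$. The filter is therefore augmented only when $h_k>0$. $\square$

**Theorem 3.1.** Under Assumptions G, with either rule, $\lim h_k=0$ and $\liminf\chi_k=0$.

*Proof.* Let $\mathcal A$ be the set of iterations that augment the filter. The pairs $(h_k,f_k)$ are bounded. By (2.8), those with $k\in\mathcal A$ have no accumulation point with $h>0$. For $k\notin\mathcal A$, (2.3), (2.4) and the boundedness of $g_k^Td_k$ give

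$$f_k-f_{k+1}\ge h_k^{s_h}/C. \tag{3.2}$$

This proves $h_k\to0$ if $\mathcal A$ is finite.

Suppose that $\mathcal A$ is infinite and $h_k\ge\epsilon>0$ infinitely often. Choose $k_1<l_1<k_2<l_2<\cdots$ with $h_{k_i}\ge\epsilon$ and $k_i\notin\mathcal A$, where $l_i$ is the first element of $\mathcal A$ after $k_i$. Since $h_{l_i}\to0$, (2.8) and (3.2) yield, for large $i$,

$$f_{k_{i+1}}\le f_{l_i}\le f_{k_i}-\epsilon^{s_h}/C.$$

This contradicts G1. Hence $h_k\to0$.

Now suppose $\liminf\chi_k>0$. By (3.1), there is $\epsilon>0$ with $g_k^Td_k\le-\epsilon$ for large $k$. Then (2.4) holds for all $\alpha$ below a fixed positive bound, and

$$h(x_k+\alpha d_k)\le(1-(1-t)\alpha)h_k+C'\alpha^2 \tag{3.3}$$

for a constant $C'>0$. Every $\alpha>\tau\epsilon^{-s_f}h_k^{s_h}$ satisfies (2.3) and exceeds $\alpha_k^{\min}$.

Let $k$ be large with $h_k>0$. Since $s_h>1$, some trial step size lies in the interval $(\tau\epsilon^{-s_f}h_k^{s_h},\,(1-t)h_k/C')$. It reduces both $h$ and $f$, so it is acceptable by Remark 2. The accepted step size is at least as large and thus satisfies (2.3). Hence $\mathcal A$ is finite.

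By Lemma 3.1 and (3.3), for a sufficiently large fixed $l$ the step size $(1-\theta_k)\varsigma^l$ is now acceptable and exceeds $\alpha_k^{\min}$ for all large $k$. So $\alpha_k$ is bounded away from zero, and (2.4) gives $f_k\to-\infty$, a contradiction. $\square$

## 4 Local convergence

**Assumptions L.** Assumptions G hold, together with the following.

- L1. The iterates converge to a KKT point $x^*$ with multiplier $\lambda^*$. The matrix $A_*=A(x^*)$ has rank $m$, and $H_*=\nabla_{xx}^2\mathcal L(x^*,\lambda^*)$ is positive definite on the null space of $A_*^T$.
- L2. We have $\xi_k\to0$, $\eta_k\to0$ and $\|Z_k^T(W_k-H_*)d_k\|=o(\|d_k\|)+O(h_k)$.
- L3. At least one of the following holds.
  - (a) Restoration is called only finitely often.
  - (b) Restoration steps satisfy $\|x_{k+1}-x_k\|=O(h_k)$ and $h_{k+1}=o(h_k)$, and the margins satisfy

$$\gamma_h+\kappa(\gamma_f+\gamma_h\|\lambda^*\|)\le\tfrac12,\qquad\kappa:=\max_{A_*^Tu=0,\ u\ne0}\frac{\|(u^T\nabla^2c_i(x^*)u)_{i=1}^m\|}{u^TH_*u}. \tag{4.1}$$

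The matrix condition in L2 is weaker than the Dennis–Moré condition of [13], and L3(a) follows from the restoration assumption made there. Alternative (b) assumes nothing about how often the line search fails. Its requirements on the restoration steps are met by taking one or more Gauss–Newton steps $x\leftarrow x-A(A^TA)^{-1}c$ from $x_k$, until Step 6 is satisfied. Near $x^*$ this process terminates, by Lemma 3.1.

We normalize $f(x^*)=0$ and put $e_k=x_k-x^*$. Fix $\sigma$ such that $H_*+\sigma A_*A_*^T$ is positive definite. With $e=x-x^*$, define

$$\zeta(x)=\tfrac12e^T(H_*+\sigma A_*A_*^T)e,\qquad q(x)=\tfrac12\big(e^T\nabla^2c_i(x^*)e\big)_{i=1}^m,\qquad\psi(x)=h(x)+\zeta(x).$$

**Lemma 4.1.** Under Assumptions L,

$$\|e_k+d_k\|=o(\|e_k\|)+O(h_k), \tag{4.2}$$

$$f(x)=\zeta(x)-\lambda^{*T}c(x)+o(\psi(x))\ \ (x\to x^*),\qquad g_k^Td_k=-2\zeta_k+\lambda^{*T}c_k+o(\psi_k). \tag{4.3}$$

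Uniformly for $\alpha\in[0,1]$, the point $x=x_k+\alpha d_k$ satisfies

$$\begin{aligned}\zeta(x)&=(1-\alpha)^2\zeta_k+\alpha\,o(\psi_k),\\ q(x)&=(1-\alpha)^2q_k+\alpha\,o(\psi_k),\\ c(x)&=(1-\alpha)c_k+\alpha^2q_k+\alpha\,o(\psi_k).\end{aligned} \tag{4.4}$$

*Proof.* We start from the standard identities (compare [2])

$$\begin{aligned}Z_k^TH_*(e_k+d_k)&=r_k-Z_k^T(W_k-H_*)d_k+o(\|e_k\|),\\ A_k^T(e_k+d_k)&=c_k+A_k^Td_k+O(\|e_k\|^2).\end{aligned} \tag{4.5}$$

They follow by Taylor expansion, since $Z_k^Tg_k=Z_k^T\nabla_x\mathcal L(x_k,\lambda^*)$. By L1, the matrix of this system has a uniformly bounded inverse for large $k$. As $h_k=O(\|e_k\|)$, L2 gives $d_k=O(\|e_k\|)$ and then (4.2). In particular, $d_k=-e_k+o(\psi_k^{1/2})$.

Since $A_*^Te=c(x)+O(\|e\|^2)=O(\psi(x))$, we have $e^TH_*e=2\zeta(x)+O(\psi(x)^2)$. Expanding $f=\mathcal L(\cdot,\lambda^*)-\lambda^{*T}c$ and its gradient, and using $A_k^Td_k=-c_k+o(h_k)$, gives (4.3).

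The first two relations in (4.4) follow from $x-x^*=(1-\alpha)e_k+\alpha(e_k+d_k)$. The third is the second order expansion of $c$ at $x_k$. $\square$

In Lemmas 4.2–4.5 we suppose that Assumptions L hold and that $\theta_k\to0$. We say that $x$ is *blocked by* $l$ if $(h(x),f(x))\in\mathcal G_l$, whether or not iteration $l$ augmented the filter.

**Lemma 4.2.** There are constants $K,C_1\ge1$ and an index $k_0$ with the following properties.

(i) The sequence $h_k+K\zeta_k$ is nonincreasing for $k\ge k_0$. We have $\psi_k\le K\psi_l$ for $k_0\le l\le k$, and $\psi(x)\le K\psi_k$ for the trial points $x$ of iteration $k\ge k_0$.

(ii) Let $k$ be large. A trial point $x$ that belongs to the filter or violates (2.2) is blocked by some $l\in[k_0,k]$. Every such $l$ satisfies $\psi_l\le C_1\psi(x)$.

(iii) Along the iterations in which (2.3) holds for some $\alpha\in(0,1]$, we have $h_k=o(\psi_k)$.

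*Proof.* (i) Choose $K$ with $\|q\|\le(K-1)\zeta$. By (4.4), trial points satisfy

$$h(x)+K\zeta(x)\le h_k+K\zeta_k-\alpha(1-o(1))\psi_k.$$

A restoration step as in L3(b) reduces $h$ by $(1-o(1))h_k$ and changes $\zeta$ by $o(h_k)$. These two facts give (i).

(ii) By Lemma 3.1, late trial points lie outside $\mathcal F_{k_0}$. A point violating (2.2) is blocked by $k$. This proves the first assertion. If $l$ blocks $x$, then $h_l\le h(x)/(1-\gamma_h)$. For $k_0$ large enough, (4.3) then gives

$$\tfrac12\zeta_l\le f_l+Ch_l\le f(x)+(C+\gamma_f)h_l=O(\psi(x)).$$

(iii) By (2.3) and (4.3), $h_k=O(\psi_k^{s_f/s_h})$, and $s_f>s_h$. $\square$

**Lemma 4.3.** There is $\epsilon_0>0$ such that $\|q_k\|\ge\epsilon_0\psi_k$ in every sufficiently late iteration that is not full.

*Proof.* Otherwise $q_k=o(\psi_k)$ along a sequence of iterations that are not full. The first trial point $x$ is tested, since $1-\theta_k>\gamma_h\ge\alpha_k^{\min}$. By (4.4), $\psi(x)=o(\psi_k)$. By Lemma 4.2(i) and (ii), $x$ lies outside the filter and satisfies (2.2).

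If (2.3) holds, then $h_k=o(\psi_k)$, and (4.3) gives

$$f(x)-f_k-\beta(1-\theta_k)g_k^Td_k=-(1-2\beta+o(1))\psi_k<0.$$

So $x$ is accepted in either case, a contradiction. $\square$

**Lemma 4.4.** There are $\delta,\underline\alpha>0$ such that, for large $k$, restoration is called only if $h_k>\delta\zeta_k$, and every accepted step size is at least $\underline\alpha$.

*Proof.* Let $a$ be a small fixed power of $\varsigma$, and put $\delta=a^2$.

First suppose $h_k\le a^2\zeta_k$, and let $x=x_k+(1-\theta_k)ad_k$. In this case the constants $C$ are independent of $a$, and $k$ is large depending on $a$. Lemma 4.1 gives

$$h(x)\le Ca^2\zeta_k,\qquad f(x)\le(1-2a+Ca^2)\zeta_k,\qquad|f_k-\zeta_k|+|g_k^Td_k+2\zeta_k|\le Ca^2\zeta_k.$$

For small $a$, these estimates imply (2.4) and $\alpha_k^{\min}\le a^2<(1-\theta_k)a$.

Suppose that some $l\in[k_0,k]$ blocks $x$. Then $h_l\le Ca^2\zeta_k$. Lemma 4.2 gives $\psi_l=O(\zeta_k)$ and $\zeta_l\ge\zeta_k-h_l/K$. Hence, by (4.3),

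$$f(x)\ge f_l-\gamma_fh_l\ge(1-Ca^2)\zeta_k,$$

which is impossible for small $a$. So $x$ is acceptable, and the line search succeeds with $\alpha_k\ge4a/5$.

Now fix $a$, and suppose $h_k>a^2\zeta_k$. By Lemma 4.2(iii), an accepted step satisfies (2.2). A step of size $\alpha$ changes $h$ and $f$ by $O(\alpha\psi_k)$, because $A_k^Td_k$, $g_k^Td_k$ and $\|d_k\|^2$ are all $O(\psi_k)$. Therefore $\alpha_k\ge h_k/(C\psi_k)$, which is bounded away from zero. $\square$

The next lemma is the central step.

**Lemma 4.5.** If (1.2) holds, there is an integer $N$ such that, for all large $k$, one of the iterations $k,\dots,k+N-1$ is full.

*Proof.* Suppose not. Then there are $k_i\to\infty$ such that none of the iterations $k_i,\dots,k_i+i$ is full.

*The limiting sequence.* By Lemma 4.2(i) and a diagonal argument, we may assume that the limits

$$(\bar\zeta_j,\bar q_j,\bar c_j,\bar h_j,\bar f_j,\bar\psi_j)=\lim_{i\to\infty}\psi_{k_i}^{-1}\,(\zeta,q,c,h,f,\psi)(x_{k_i+j})$$

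exist for every $j\ge0$. By Lemma 4.4, we may also assume that each $j$ is of one of two types.

- *Line search index.* For all large $i$, iteration $k_i+j$ accepts a step after the same positive number of backtracks. The step sizes tend to a power $\bar\alpha_j\in[\underline\alpha,\varsigma]$ of $\varsigma$. By (4.4), $\bar c_{j+1}=(1-\bar\alpha_j)\bar c_j+\bar\alpha_j^2\bar q_j$.
- *Restoration index.* For all large $i$, iteration $k_i+j$ calls restoration. This can occur only under L3(b), and then $\bar c_{j+1}=0$. We put $\bar\alpha_j=0$.

With $\pi_j=\prod_{l<j}(1-\bar\alpha_l)>0$, (4.4) and L3 give

$$\bar\zeta_j=\pi_j^2\bar\zeta_0,\qquad\bar q_j=\pi_j^2\bar q_0.$$

Lemma 4.3 gives $\|\bar q_j\|\ge\epsilon_0\bar\psi_j$. Since $A_*^Te_k=O(\psi_k)$, we also have $\|\bar q_j\|\le\kappa\bar\zeta_j$. As $\bar\psi_0=1$, it follows that $\bar q_j\ne0$ and $\bar\zeta_j>0$ for all $j$.

At a restoration index, $\bar h_j\ge\delta\bar\zeta_j>0$. Two such indices are therefore never consecutive. Hence

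$$\pi_j\to0,\qquad\bar h_j\le\bar\psi_j=O(\pi_j^2). \tag{4.6}$$

For $a\in\{1,\varsigma,\varsigma^2,\dots\}$, *trial $a$* will mean the trial with step size $(1-\theta_{k_i+j})a$. Its scaled values of $h$ and $f$ tend to

$$\bar h_j(a)=\|(1-a)\bar c_j+a^2\bar q_j\|,\qquad\bar f_j(a)=(1-a)^2\bar\zeta_j-\lambda^{*T}\big((1-a)\bar c_j+a^2\bar q_j\big).$$

For large $i$, trial $1$ is rejected. At a line search index, so is every trial $a>\bar\alpha_j$.

Fix an index $J$. We claim that, if $j$ is sufficiently large, $\bar h_j>0$, and trial $a$ is rejected for all large $i$, then

$$\bar h_j(a)\ge(1-\gamma_h)\bar h_l\quad\text{and}\quad\bar f_j(a)\ge\bar f_l-\gamma_f\bar h_l\qquad\text{for some }l\in[J,j]. \tag{4.7}$$

Indeed, (2.3) fails by Lemma 4.2(iii), so the trial point is blocked by an index in $[k_0,k_i+j]$. If this index were below $k_i+J$ for infinitely many $i$, Lemma 4.2 would give $\bar\psi_J\le K^2C_1\bar\psi_j$. By (4.6), this is false for large $j$. So the blocking index equals $k_i+l$ for a fixed $l\in[J,j]$ and infinitely many $i$. Passing to the limit proves (4.7).

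*Case 1: for some $J$, every $j\ge J$ is a line search index.* For $j\ge J$,

$$\frac{\bar c_{j+1}}{\pi_{j+1}}=\frac{\bar c_j}{\pi_j}+\frac{\bar\alpha_j^2\pi_j}{1-\bar\alpha_j}\,\bar q_0.$$

By (4.6), $\bar c_j/\pi_j\to0$. Summing from $j$ to infinity shows that $\bar c_j=-\rho_j\bar q_j$ for scalars $\rho_j>0$. The recurrence becomes

$$\rho_j=\frac{\bar\alpha_j^2}{1-\bar\alpha_j}+(1-\bar\alpha_j)\rho_{j+1}. \tag{4.8}$$

In particular, $\rho_j\ge\underline\alpha^2$ and $0<\bar h_{j+1}<\bar h_j$.

Let $j$ be large. Since $\bar h_l$ is decreasing for $l\ge J$, (4.7) shows that every rejected trial satisfies $\bar h_j(a)\ge(1-\gamma_h)\bar h_j$, that is,

$$|a^2+\rho_ja-\rho_j|\ge(1-\gamma_h)\rho_j.$$

Thus no rejected trial lies in $(a_-,a_+)$, where $a_\pm>0$ are defined by

$$a_-^2+\rho_ja_-=\gamma_h\rho_j,\qquad a_+^2+\rho_ja_+=(2-\gamma_h)\rho_j.$$

Since $a_-<\gamma_h<1$ and trial $1$ is rejected, $a_+\le1$. The defining equations and (1.2) also give

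$$\Big(\frac{a_+}{a_-}\Big)^2\ge\frac{2-\gamma_h}{\gamma_h}\ge(2-\gamma_h)^2>\varsigma^{-2}.$$

So the interval $[\varsigma a_+,a_+)$ lies in $(a_-,a_+)$. It contains a power of $\varsigma$, and consequently $\bar\alpha_j\ge\varsigma a_+$.

Put $\Lambda=\varsigma(2-\gamma_h)>1$. Then

$$\frac{\bar\alpha_j}{1-\bar\alpha_j}\ge\frac{\Lambda a_+}{2-\gamma_h-\Lambda a_+}\ge\frac{\Lambda a_+^2}{2-\gamma_h-a_+}=\Lambda\rho_j.$$

Substituting this in (4.8), we obtain

$$\rho_{j+1}\le\frac{1-\Lambda\bar\alpha_j}{1-\bar\alpha_j}\rho_j\le\rho_j-(\Lambda-1)\underline\alpha^3$$

for all large $j$. This contradicts $\rho_j>0$.

*Case 2: there are infinitely many restoration indices.* Now (4.1) holds. Choose $J$ with $\bar c_J=0$. The recurrences give $\bar c_l=\omega_l\bar q_l$ with $\omega_l\ge0$ for all $l\ge J$. Put

$$\kappa'=\|\bar q_0\|/\bar\zeta_0\in(0,\kappa],\qquad b=-\lambda^{*T}\bar q_0/\bar\zeta_0.$$

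Then $|b|\le\kappa\|\lambda^*\|$, and

$$\bar h_l=\kappa'\omega_l\bar\zeta_l,\qquad\bar f_l=(1+b\omega_l)\bar\zeta_l\qquad(l\ge J). \tag{4.9}$$

Let $j$ be a large restoration index, so that $\omega_j>0$.

Suppose $b\le0$. Applying (4.7) to trial $1$ gives $l\in[J,j]$ with

$$\bar\zeta_j\ge(1-\gamma_h)\omega_l\bar\zeta_l,\qquad b\bar\zeta_j\ge(1+b\omega_l-\gamma_f\kappa'\omega_l)\bar\zeta_l.$$

The first inequality implies $\omega_l\le1/(1-\gamma_h)$. Together, the two imply $(\gamma_h|b|+\gamma_f\kappa')\omega_l\ge1$. Hence $\gamma_h+\gamma_h|b|+\gamma_f\kappa'\ge1$, contrary to (4.1).

Suppose $b>0$. Let $a$ be the largest element of $\{1,\varsigma,\varsigma^2,\dots\}$ that is smaller than $\omega_j$. Since $(1-a)\omega_j+a^2<\omega_j$, (4.9) gives

$$\bar h_j(a)<\bar h_j,\qquad\bar f_j(a)\le\bar f_j-a\bar\zeta_j.$$

By Remark 2, trial $a$ lies outside the filter for large $i$. Condition (2.3) fails because $\bar h_j>0$. We check (2.2) and the bound (2.6), using $\gamma_f\kappa'<1/2$ and $\gamma_h\le1/2$.

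- If $\omega_j>2$, then $a=1$, which exceeds $\gamma_h\ge\alpha_{k_i+j}^{\min}$. Also $\bar h_j(1)=\bar h_j/\omega_j<(1-\gamma_h)\bar h_j$.
- If $\omega_j\le2$, then $\varsigma>1/2$ gives $a\ge\omega_j/2>\gamma_f\kappa'\omega_j$. Thus $\bar f_j(a)<\bar f_j-\gamma_f\bar h_j$. By (2.6) and (4.3),
$$\limsup_{i\to\infty}\alpha_{k_i+j}^{\min}\le\frac{\gamma_f\kappa'\omega_j}{2+b\omega_j}<a.$$

In both situations the line search succeeds for large $i$. This contradicts the choice of $j$. $\square$

We can now prove the two local convergence theorems.

**Theorem 4.1.** Let Algorithm B use Rule U, and suppose that Assumptions L and (1.2) hold. Then there is an integer $N$ such that, eventually, any $N$ consecutive iterations include a unit step, and

$$\|x_{k+2N}-x^*\|=o(\|x_k-x^*\|).$$

In particular, $\{x_k\}$ converges R-superlinearly.

*Proof.* Take $N$ from Lemma 4.5. By (4.2) and L3, all late iterations satisfy $\|e_{k+1}\|\le C\|e_k\|$. By (4.2) and (4.4), a unit step in iteration $l$ gives

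$$h_{l+1}=o(\|e_l\|),\qquad\|e_{l+1}\|=o(\|e_l\|)+O(h_l).$$

Choose full iterations $i\in[k,k+N)$ and $j\in[k+N,k+2N)$. Lemma 4.2(i) yields $h_j\le K\psi_{i+1}=o(\|e_k\|)$. Hence $\|e_{j+1}\|=o(\|e_k\|)$, and the same estimate holds for $e_{k+2N}$. $\square$

**Theorem 4.2.** Let Algorithm B use Rule S. Suppose that Assumptions L and (1.2) hold, and that

$$\|r_k\|+\|Z_k^T(W_k-H_*)d_k\|=o(\|d_k\|),\qquad\eta_k=O(\|d_k\|). \tag{4.10}$$

Then every sufficiently late iteration is full, $\alpha_k\to1$, and

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

If, in addition, the second derivatives of $f$ and $c$ are Lipschitz near $x^*$ and the first expression in (4.10) is $O(\|d_k\|^2)$, then $\|e_{k+1}\|=O(\|e_k\|^p)$ for every $p<2$.

*Proof.* By (4.5) and (4.10), $e_k+d_k=o(\|e_k\|)$. Hence $\|d_k\|/\|e_k\|\to1$. If iteration $k$ is full, then

$$e_{k+1}=\theta_ke_k+o(\|e_k\|),\qquad\mu_{k+1}=\theta_k+o(1). \tag{4.11}$$

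If it is not full, then $\theta_{k+1}=0$. In both cases $\theta_{k+1}\le\theta_k/2+o(1)$. So $\theta_k\to0$, and Lemmas 4.2–4.5 apply.

Suppose that infinitely many iterations are not full. By Lemma 4.5, there are infinitely many $k$ such that iteration $k$ is full and iteration $k-1$ is not. Iteration $k-1$ either takes a step of size at most $\varsigma$ or calls restoration. Lemma 4.3, (4.4) and L3 therefore give

$$\|q_k\|\ge\big((1-\varsigma)^2\epsilon_0-o(1)\big)\psi_{k-1}\ge\psi_k/C.$$

Since iteration $k$ is full, $c_{k+1}=q_k+o(\psi_k)$. Thus there is $\epsilon_1>0$ for which the following statement holds for infinitely many $k$:

$$\text{iteration }k\text{ is full}\quad\text{and}\quad h_{k+1}\ge\epsilon_1\|d_k\|^2. \tag{4.12}$$

We show that, for large $k$, (4.12) passes from $k$ to $k+1$. By (4.11), $\mu_{k+1}=o(1)$. Therefore

$$\|q_{k+1}\|\le C\|d_{k+1}\|^2\le C\epsilon_1^{-1}\mu_{k+1}^2h_{k+1}<\epsilon_0\psi_{k+1},$$

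and iteration $k+1$ is full by Lemma 4.3. Since $\eta_{k+1}h_{k+1}=O(\|d_{k+1}\|^2)$, Taylor expansion gives

$$c_{k+2}=\theta_{k+1}c_{k+1}+O(\|d_{k+1}\|^2).$$

Using (2.7) and (4.12), we find

$$h_{k+2}\ge\big(\epsilon_1\ln(1/\mu_{k+1})-C\big)\|d_{k+1}\|^2\ge\epsilon_1\|d_{k+1}\|^2.$$

By induction, all later iterations are full, contrary to the supposition. Hence only finitely many iterations are not full, and (4.11) gives Q-superlinear convergence.

Under the additional hypotheses, the right-hand sides in (4.5) are $O(\|e_k\|^2)$. Thus

$$\mu_{k+1}\le C\big(\mu_k^2\ln(1/\mu_k)+\|d_k\|\big).$$

For large $k$, put $y_k=\ln\mu_{k+1}/\ln\|d_k\|>0$. Then $\ln\mu_k/\ln\|d_k\|=y_{k-1}/(1+y_{k-1})$. For each $s\in(\frac12,1)$, we therefore eventually have

$$y_k\ge s\min\Big\{\frac{2y_{k-1}}{1+y_{k-1}},\,1\Big\}.$$

The map on the right is nondecreasing, and its iterates from any positive value converge to $2s-1$. Letting $s\to1$ gives $\liminf y_k\ge1$. Since $\|d_{k+1}\|=\|d_k\|^{1+y_k}$, the last assertion follows. $\square$

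**Remark 3.** For exact SQP directions, (4.10) is the projected Dennis–Moré condition of Boggs, Tolle and Wang [2]. It also holds, under the Dennis–Moré and forcing conditions of [13], for those secant variants whose direction is the SQP direction up to the residual. Variants that leave a cross term of order $h_k$ in $r_k$ are covered by Theorem 4.1.

## 5 Sharpness of the threshold

**Theorem 5.1.** Let the constants in Step 1 be arbitrary, subject to $\varsigma\le1/(2-\gamma_h)$. There is a problem with $n=2$, $m=1$ and cubic polynomial data that has starting points arbitrarily close to $x^*$ with the following property. Algorithm B, with either rule, exact SQP directions and $W_k=H_*$, satisfies Assumptions L and (4.10) and never calls restoration. Nevertheless, $\alpha_k=\varsigma$ for all $k$, and

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=1-\varsigma.$$

*Proof.* Put

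$$\rho=\frac\varsigma{1-\varsigma},\qquad B=\frac1{1+2\rho},\qquad w=\frac{3-\varsigma}{2-\varsigma}<2.$$

The hypothesis on $\varsigma$ says that $(1-\gamma_h)\rho\le1$. Choose $\nu>0$ with $2\gamma_f\nu\rho<\varsigma B$. For $x=(z,y)$, define

$$c(x)=y+\nu(z^2+z^3),\qquad f(x)=\tfrac12z^2+\frac B\nu c(x).$$

The solution is $x^*=0$, with $\lambda^*=-B/\nu$, $A_*=(0,1)^T$ and $H_*=\operatorname{diag}(1,0)$. The SQP direction $d$ at $x$ has first component $-z$, and

$$c(x+\alpha d)=(1-\alpha)c(x)+\nu\alpha^2\big(z^2+(3-\alpha)z^3\big). \tag{5.1}$$

Consider the curve

$$\Gamma=\{x:z>0,\ c(x)=-\nu\rho(z^2+wz^3)\}.$$

We have the identities

$$\varsigma^2-(1-\varsigma)\rho=-\rho(1-\varsigma)^2,\qquad\varsigma^2(3-\varsigma)-(1-\varsigma)\rho w=-\rho w(1-\varsigma)^3.$$

Together with (5.1), they show that a step of size $\varsigma$ maps $\Gamma$ into itself and replaces $z$ by $(1-\varsigma)z$. On $\Gamma$,

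$$h=\nu\rho z^2+O(z^3),\qquad f=\tfrac12Bz^2+O(z^3),\qquad-g^Td=(1-B\rho)z^2+O(z^3),$$

where $1-B\rho>1/2$. For small $z$, condition (2.3) fails because $s_f>s_h$, and $\alpha^{\min}\le2\gamma_f\nu\rho<\varsigma$.

For small $z$, the unit step violates (2.2), since

$$h(x+d)=\nu(z^2+2z^3)>h(x)/\rho\ge(1-\gamma_h)h(x),\qquad f(x+d)=Bz^2+O(z^3)>f(x).$$

The next trial satisfies

$$f(x)-f(x+\varsigma d)=\tfrac12\varsigma(2-\varsigma)Bz^2+O(z^3)>\gamma_fh(x).$$

Start on $\Gamma$ with $z_0$ small. Inductively, no iteration is full, so $\theta_k=0$ under both rules. The second trial point of iteration $k$ has $h<h_{\max}$ and $f<f_l-\gamma_fh_l$ for every $l\le k$, so it is accepted.

Therefore $z_k=(1-\varsigma)^kz_0$, and the second component of $x_k$ is $O(z_k^2)$. This gives the stated limit. Assumptions L and (4.10) hold with $r_k=0$, $\xi_k=\eta_k=0$ and alternative L3(a). $\square$
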